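# Learning Deep Networks with Sparse Connectivity in Polynomial Time, without the Score Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for learning feedforward networks of any constant depth whose first layer is dense and well conditioned and whose higher layers are sparsely connected. The learner sees random inputs and one noisy output. The input law is unknown, and may be the Gaussian smoothing of any law with a bounded Poincaré constant. For sigmoid networks, the higher weights are arbitrary bounded reals, with no rank, genericity or minimum-size condition. For ReLU networks, the same holds when the weights between the first and output layers come from a fixed finite set. Time and sample size are polynomial in the dimension, the width and the inverse accuracy.

**Keywords:** deep feedforward networks, sparse connectivity, method of moments, Stein's lemma, list decoding.

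## 1 Introduction

Sedghi and Anandkumar (2014) showed that moments of the label against the score function of the input reveal the first layer of a deep network. Their guarantee has three limitations. It needs the score function, and hence knowledge of the input law. It needs at least as many outputs as first-layer units. It also stops at the first layer, so it gives no predictor for a deep network.

We remove all three limitations for networks that are sparsely connected above the first layer. We also dispense with their non-degeneracy condition on the higher layers.

### 1.1 Summary of Results

Consider a network with $d$ inputs, $k\le d$ first-layer units and a linear output. Above the first layer, let the depth, fan-in and fan-out be bounded by a constant. Theorem 1 learns this network to root mean squared error $\varepsilon$ in time $(d/\varepsilon)^{O(1)}$. The learner knows neither the weights, nor the connections, nor the input law. The proof has three parts.

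First, a matrix $M$ of averaged derivatives of the network contains the tensor cube of every first-layer direction in its column space (Theorem 2). This holds for every choice of higher weights in our classes. The reason is that the activation is flat on one side, which prevents interactions between units from satisfying linear differential equations with constant coefficients.

Second, from an estimate of $M$ with Frobenius error $\eta$, we compute a polynomial-size list that approximates the first layer with total error $O(\eta)$ (Theorem 3). The constant is independent of the dimension, and $\eta$ may be large enough to erase many units. In a deep network the column space can contain a continuum of rank-one tensors, so we list-decode it.

Third, once the first layer is known to error $e$, the unexplained part of the network is a polynomial of constant degree, up to error $\delta e$ (Lemma 4). Regression followed by differentiation therefore gives a better estimate of $M$. Each round halves the error, and the degree stays fixed.

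### 1.2 Related Work

For one hidden layer, Janzamin et al. (2015) handle a scalar output using higher-order score functions. Gao et al. (2019) estimate those functions, at a cost that can be exponential in $d$. Ge et al. (2019) allow unknown symmetric inputs but need $k$ outputs. For Gaussian inputs, polynomial time is known for well-conditioned networks (Bakshi et al., 2019; Awasthi et al., 2021). It is also known for positive networks without conditioning (Diakonikolas et al., 2026; Zheng, 2026).

For more layers, the bound of Chen et al. (2021) is exponential in the network size. The algorithm of Daniely et al. (2023a) treats random weights, with an exponent that grows with the accuracy. Goel and Klivans (2019) learn two nonlinear layers under norm bounds on both inputs and weights. Arora et al. (2014) study random sparse generative models, and Tang et al. (2026) learn polynomial networks from queries. Some structural restriction is necessary: under a cryptographic assumption, depth-three ReLU networks are hard to learn from Gaussian inputs even with non-degenerate weights (Daniely et al., 2023b). We know of no earlier polynomial bound for our class, even for Gaussian inputs and two hidden layers.

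We borrow several ideas:

- Searching for rank-one elements in a span of derivatives goes back to Fornasier et al. (2021).
- Bounding flattenings before a random contraction comes from Ma et al. (2016) and Schramm and Steurer (2017).
- Diakonikolas et al. (2026) also refine a coarse list of directions.
- Alternating regression with direction estimation is due to Hristache et al. (2001).
- Iterated Poincaré inequalities appear in Kothari and Steinhardt (2017).
- The Noetherian argument in Lemma 1 follows Françoise and Yomdin (1997).

## 2 Moments of a Neural Network

### 2.1 Deep networks with sparse connectivity

The first layer is $h=\sigma(A_1x+b)\in\mathbb R^k$, with $x\in\mathbb R^d$ and $d\ge2$. Every further hidden unit applies its activation to an affine function of earlier hidden units. The output is a linear combination of some hidden units, which we call *top units*:
$$f(x)=H(h)=a_0+\sum_j a_jH_j(h_{S_j}).$$
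Here $S_j$ is the set of first-layer ancestors of the $j$-th top unit. A unit counts as its own ancestor. Fix an integer $K\ge2$.

**Assumptions**

- **A.1 Input.** $x=z+g$, where $g\sim\mathcal N(0,I)$ is independent of $z$, $\mathbb Ez=0$, and $\operatorname{Var}F(z)\le K\,\mathbb E\|\nabla F(z)\|^2$ for all smooth $F$.
- **A.2 Label.** $\mathbb E[y\mid x]=f(x)$ and $\operatorname{Var}(y\mid x)\le d^K$.
- **A.3 First layer.** $k\le d$, and the singular values of $A_1$ lie in $[1/K,K]$.
- **A.4 Sparse connectivity.** Each top unit has at most $K$ hidden ancestors. Each first-layer unit is an ancestor of at most $K$ top units.
- **A.5 Activations.** All biases, and all weights above the first layer, lie in $[-K,K]$. One of the following holds.
  - **(S)** $\sigma$ is the logistic function or $\tanh$. The other activations come from a fixed finite list of real-analytic functions on $\mathbb R$.
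  - **(R)** All activations are ReLU. The weights and biases of hidden units above the first layer come from a fixed finite set. The parameters $A_1,b,a_j$ remain real-valued.

Assumption A.1 allows any constant noise level, after rescaling. The vector $z$ may be any centered Lipschitz image of a Gaussian. It may also be any centered log-concave vector with bounded covariance (Bizeul et al., 2026). The case $z=0$ is the Gaussian one.

Assumption A.4 holds when depth, fan-in and fan-out above the first layer are bounded. Convolutional layers of fixed kernel size and channel count are an example. The sets $S_j$ may overlap, so the network need not split into small pieces.

Write the rows of $A_1$ as $\alpha_iw_i^\top$, with $\alpha_i>0$ and $\|w_i\|=1$. Let $\lambda_i$ be the essential supremum of $|\partial H/\partial h_i|$ over the range of the first layer. It is bounded above by a constant and may be zero.

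**Theorem 1.** *Under A.1–A.5, Algorithm 2 takes $\varepsilon\in(0,1/2)$ and uses $(d/\varepsilon)^C$ independent examples and time. With probability at least $1-\varepsilon$, it returns a function $\hat f$ and a list $\mathcal L\subset\mathbb R^d$ such that*
$$\mathbb E(\hat f(x)-f(x))^2\le\varepsilon^2,\qquad \sum_i\lambda_i^2\min_{w\in\mathcal L}\|w-w_i\|^2\le\varepsilon^2 .$$
*The exponent $C$ depends only on $K$ and the fixed list or set in A.5.*

We count real arithmetic operations. Singular value decomposition, projection onto an ellipsoid and least squares over a ball are treated as exact polynomial-time primitives.

**Notation.** Constants $C,c>0$ have the same dependence as in Theorem 1. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. We write $\|F\|_q$ for the $L^q$ norm of $F(x)$.

Let $W$ have rows $w_i^\top$. Its singular values lie in $[K^{-2},K^2]$. Put $u=Wx$ and write $f(x)=G(u)$. Let $N(i)$ consist of $i$ and all units sharing some $S_j$ with $i$. Then $|N(i)|\le s:=K^2$, and $\partial_iG$ depends only on $u_{N(i)}$.

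For a family of vectors, $\Lambda\{X_i\}$ denotes the operator norm of the matrix with columns $X_i$. We use
$$\Lambda\{X_i\otimes Y_i\}\le\Lambda\{X_i\}\max_i\|Y_i\|,\qquad \sum_i\|AX_i\|^2\le\Lambda\{X_i\}^2\|A\|_F^2 . \tag{1}$$
The first inequality follows from the Schur product theorem. The *partial trace* of an operator $A$ on $(\mathbb R^d)^{\otimes3}$ is the $d\times d$ matrix $\operatorname{ptr}A$ obtained by tracing out the last two modes.

A Poincaré inequality gives exponential tails for Lipschitz functions (Gromov and Milman, 1983). Hence, for every subspace $V$ of dimension at most $s$, the projection $\pi_Vx$ has density at most
$$Ce^{-\|v\|/C},\qquad v\in V. \tag{2}$$

### 2.2 Method of moments without the score function

For $F$ of polynomial growth, put $\bar F(z)=\mathbb E_gF(z+g)$ and
$$M_n(F)=\mathbb E_z\nabla^n\bar F(z).$$
For smooth $F$ with derivatives of polynomial growth, this equals $\mathbb E\nabla^nF(x)$. By Stein's lemma, it is the moment of $F$ against the $n$-th score function. Parseval's identity for the Hermite expansion in $g$ gives
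$$\|F\|_2^2=\sum_{n\ge0}\frac1{n!}\,\mathbb E_z\|\nabla^n\bar F(z)\|^2,\qquad\text{so}\qquad \|M_n(F)\|\le\sqrt{n!}\,\|F\|_2 . \tag{3}$$
Thus we can estimate these moments by differentiating a regression fit.

For an integer $J$, let $M=[M_4(f)\ \cdots\ M_J(f)]$, where $M_n(f)$ is flattened to a $d^3\times d^{n-3}$ matrix.

#### 2.2.1 Results

**Theorem 2.** *There is a constant $J$ for which the following hold.*

*(a) The columns of $M$ lie in a subspace whose orthogonal projector $\Pi$ satisfies $\operatorname{ptr}\Pi\preceq CI$.*

*(b) There are vectors $v_i$ with $Mv_i=\lambda_iw_i^{\otimes3}$ and $\Lambda\{v_i\}\le C$.*

We need two lemmas. Write $\partial_T=\prod_{l\in T}\partial_l$, with derivatives taken in the sense of distributions. The first lemma says that each interaction $\partial_TG$, divided by its own size, stays in a compact family.

**Lemma 1.** *Fix $i$. For $i\in T\subseteq N(i)$, one can write $\partial_TG=\lambda_T\Gamma_T$, with $\lambda_T\ge0$ and $\lambda_{\{i\}}=\lambda_i$. Whenever $\lambda_T>0$, the pair $(T,\Gamma_T)$ belongs, after relabeling variables, to a family $\mathcal K$ that does not depend on the network and has these properties.*

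1. *Its members are tempered distributions in at most $s$ variables, and it is sequentially compact.*
2. *For each $(T,\Gamma)\in\mathcal K$ there is $U\supseteq T$ such that $\partial_{U\setminus T}\Gamma$ depends only on $u_U$, and its Fourier transform on $\mathbb R^U$ vanishes on no nonempty open set.*
3. *If $|T|=1$, then $|\Gamma|\le C$. Moreover, $\Gamma$ is either $C$-Lipschitz or constant on the cells cut out by at most $C$ hyperplanes.*

*Proof.* Only $H^{(i)}=\sum_{j:\,i\in S_j}a_jH_j$ contributes to $\partial_TG$. It has one of finitely many architectures.

*Case (S).* Let $F(\theta,h)=\partial_TH^{(i)}(h)$, where the parameters $\theta$ range over a compact box and $h$ over a compact cube. This function is bounded and holomorphic on a product $\Theta\times\Omega$ of convex complex neighborhoods of those sets. We claim that, for $\theta$ in the box,
$$\sup_{h\in\Omega}|F(\theta,h)|\le C\max_{h\in\text{cube}}|F(\theta,h)|. \tag{4}$$

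Fix $\theta_0$. The germs at $\theta_0$ of $F(\cdot,h)$, for $h$ in the cube, generate an ideal $\mathcal I$ in the Noetherian ring of holomorphic germs. So finitely many of them, $F(\cdot,h^1),\dots,F(\cdot,h^m)$, generate $\mathcal I$.

By Krull's intersection theorem, membership in $\mathcal I$ is defined by linear conditions, each involving finitely many Taylor coefficients. This has two consequences. The identity theorem gives $F(\cdot,h)\in\mathcal I$ for all $h\in\Omega$. Also, the bounded holomorphic functions on $\Theta$ with germ in $\mathcal I$ form a Banach space.

That space is the union over $n$ of the closed, convex, symmetric sets
$$\{\varphi:\ |\varphi|\le n\max_l|F(\cdot,h^l)|\ \text{ on the ball of radius }1/n\text{ about }\theta_0\}.$$
By Baire's theorem, one of them contains a ball about zero. This proves (4) near $\theta_0$, and a finite cover of the box proves it everywhere.

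Let $\lambda_T$ be the maximum on the right of (4). If $\lambda_T>0$, then
$$\Gamma_T(u)=\Psi(h(u))\prod_{l\in T}\alpha_l\sigma'(\alpha_lu_l+b_l),$$
where $\Psi$ is holomorphic on $\Omega$, $|\Psi|\le C$, and $\max_{\text{cube}}|\Psi|=1$. Take $\mathcal K$ to consist of all real functions of this form, with $\alpha_l\in[1/K,K]$ and $|b_l|\le K$. Montel's theorem gives property 1, and Cauchy's estimates give property 3.

*Case (R).* The distribution $\partial_T(H^{(i)}\circ\mathrm{ReLU})$ lies in one of finitely many finite-dimensional spaces. Fix a norm on each, using the supremum norm when $|T|=1$, and let $\lambda_T$ be this norm. Take $\mathcal K$ to consist of the unit spheres, transformed by the allowed substitutions $u_l\mapsto\alpha_lu_l+b_l$ and multiplied by $\prod_{l\in T}\alpha_l$. Properties 1 and 3 follow because the functions are piecewise linear with a bounded number of pieces.

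*Property 2.* In both cases $\Gamma\ne0$. Choose a maximal $U\supseteq T$ with $\Gamma'=\partial_{U\setminus T}\Gamma\ne0$. By maximality, $\Gamma'$ depends only on $u_U$.

In case (S), $\Gamma'$ is a bounded function times $\prod_{l\in U}\sigma'(\alpha_lu_l+b_l)$. It decays exponentially, so its Fourier transform is real-analytic and nonzero.

In case (R), $\Gamma'$ is supported in a translated orthant. Its Fourier transform is therefore the boundary value of a nonzero function holomorphic in a tube. Such a boundary value cannot vanish on an open set (Streater and Wightman, 1964, Chapter 2). ∎

For a tempered distribution $\Gamma$ in the variables $u_{N(i)}$, write $\mathbb E\Gamma$ for its pairing with the density of $u_{N(i)}$. For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients.

**Lemma 2.** *There is a constant $J_0$ such that, for $(T,\Gamma)\in\mathcal K$ and every cubic form $P$ in the variables $T$,*
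$$\sum_{|\mu|\le J_0}\big(\mathbb E\,\partial^\mu P(\partial)\Gamma\big)^2\ge c\|P\|^2 .$$
*Also, $|\mathbb E\,\partial^\mu\Gamma|\le C_\mu$ for every multi-index $\mu$.*

*Proof.* Since $WW^\top\succeq K^{-4}I$, we can write $u_{N(i)}=u'+K^{-2}g'$, where $g'$ is an independent standard Gaussian and $\mathbb Ee^{\|u'\|/C}\le C$. The densities of this form make up a compact subset of Schwartz space. Together with property 1, this gives the upper bounds.

Suppose the lower bound fails for every $J_0$ and $c$. Passing to a subsequence gives $(T,\Gamma)\in\mathcal K$, a cubic form $P\neq0$ and such a density $q$, with $\langle\partial^\mu P(\partial)\Gamma,q\rangle=0$ for all $\mu$.

The function $t\mapsto\langle P(\partial)\Gamma,q(\cdot-t)\rangle$ is real-analytic, because $q$ is a Gaussian convolution. It therefore vanishes identically. Apply $\partial_{U\setminus T}$ and take Fourier transforms on $\mathbb R^U$. With $q_U$ the marginal of $q$, we get
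$$P(\omega)\,\hat q_U(-\omega)\,\widehat{\partial_{U\setminus T}\Gamma}(\omega)=0 .$$
Since $\hat q_U(0)=1$ and $P\ne0$, the first two factors are nonzero on some open set. This contradicts property 2. ∎

*Proof of Theorem 2.* (a) Take the span of the tensors $w_i\otimes w_{i'}\otimes w_{i''}$ whose indices lie in a common $S_j$. It contains the columns of $M$. The Gram matrix of these tensors is at least $K^{-12}I$, so $\Pi$ is at most $K^{12}$ times the sum of their outer products. Each $i$ begins at most $s^2$ triples. Hence $\operatorname{ptr}\Pi\preceq K^{12}s^2W^\top W$.

(b) Fix $i$ and a cubic form $P$ in the variables $N(i)$. Let $m(P)$ be the Euclidean norm of the vector
$$\big(\mathbb E\,\partial^\mu P(\partial)\partial_iG\big)_{|\mu|\le J_0+s},$$
with $\mu$ supported on $N(i)$. Let $P_T$ be $P$ with the variables outside $T$ set to zero. We show by downward induction on $T\ni i$ that
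$$\lambda_T\|P_T\|\le Cm(P). \tag{5}$$

Consider a monomial $\omega^\nu$ of $P-P_T$, and put $U=T\cup\operatorname{supp}\nu\supsetneq T$. Its coefficient is at most $\|P_U\|$ in absolute value. The operator $\partial^\nu\partial_T$ is a multiple of $\partial_U$, so Lemma 2 gives $|\mathbb E\,\partial^\mu\partial^\nu\partial_TG|\le C\lambda_U$ for $|\mu|\le J_0$. Applying the lower bound of that lemma to $P_T$ yields
$$c\lambda_T\|P_T\|\le m(P)+C\sum_{T\subsetneq U\subseteq N(i)}\lambda_U\|P_U\| .$$
This proves (5).

For $T=\{i\}$, inequality (5) bounds $\lambda_i$ times the coefficient of $\omega_i^3$ by $Cm(P)$. By linear duality, there is a polynomial $Y_i$ in the variables $N(i)$, of degree at most $J_0+s$ and norm at most $C$, such that
$$\mathbb E\,Y_i(\partial)\,\partial_i\nabla^3G=\lambda_ie_i^{\otimes3}.$$
Entries involving an index outside $N(i)$ vanish on both sides.

Let $w_l^*$ be the columns of the pseudoinverse of $W$. Differentiating $f$ along $w_l^*$ applies $\partial_l$ to $G$. Take $J=J_0+s+4$, and replace each $\partial_l$ in $\partial_iY_i(\partial)$ by a tensor factor $w_l^*$. This gives $v_i$ with $Mv_i=\lambda_iw_i^{\otimes3}$. Each block of $v_i$ is $w_i^*$ tensored with a bounded tensor, so (1) gives $\Lambda\{v_i\}\le C$. ∎

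## 3 Learning the Weight Matrix

We now turn an estimate of $M$ into a list of directions. Choose $C_v\ge1$ and $C_0$ so that $\Lambda\{v_i\}\le C_v$ and $2\operatorname{ptr}\Pi\preceq(C_0-2)I$. Set
$$C_1=2+C_v,\qquad \theta_*=\min\Big\{\frac1{2K^3},\frac1{4C_1\sqrt{C_0}}\Big\},\qquad\theta_0=\min\Big\{\frac{\theta_*}3,\frac1{1200}\Big\},\qquad\beta_0=\frac{\theta_0}5 .$$

**Definition (admissible system).** A system $\hat W=(\hat w_1,\dots,\hat w_k)$ of vectors of norm at most one is *admissible* if each $\hat w_i$ is either zero or within $\theta_*$ of $w_i$, and $\Lambda\{\hat w_i\otimes\hat w_i\}\le C_*$. The constant $C_*$ is fixed in the proof of Theorem 3. The error of the system is
$$\operatorname{err}(\hat W)=\Big(\sum_i\lambda_i^2\|\hat w_i-w_i\|^2\Big)^{1/2}.$$

The bound on $\Lambda$ prevents the errors of many units from pointing in one direction. The list only has to contain an admissible system. The algorithm never needs to select one.

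Given $\hat M$ and $t>0$, define
$$R_t=\hat M\hat M^\top(\hat M\hat M^\top+t^2I)^{-1},\qquad\rho_t=\operatorname{ptr}R_t,\qquad B_t=(Q_t\otimes Q_t\otimes I)R_t^{1/2},$$
where $Q_t$ projects onto the eigenvectors of $\rho_t$ with eigenvalue at most $C_0$. We view $B_t$ as a four-mode array, with $B_t(\cdot,\cdot,\cdot\,;v)=B_tv$.

**Algorithm 1: List decoding the first layer**

*Input:* $\hat M$ and $\eta$. Put $\varepsilon_0=\min\{\beta_0,\eta/\sqrt d\}$, and let $p$ be a large constant. For every power of two $t\in[\varepsilon_0/2,C]$, do the following.

1. **Guess.** Repeat $d^C\log(1/\varepsilon)$ times: contract the last two modes of $B_t$ with a standard Gaussian array, and keep the top left singular vector with both signs.
2. **Halve.** For $\theta=\theta_0,\theta_0/2,\dots$ while $\theta>\varepsilon_0$, put $r=\theta t/(50C_v)$. For each $w$ from the preceding stage, define
$$L_w\xi=R_r(\xi\otimes w\otimes w+w\otimes\xi\otimes w+w\otimes w\otimes\xi).$$
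Take a $\theta/300$-net, of constant size, of the ball of radius $\theta$ in the span of the top $p$ right singular vectors of $L_w$. For each net point $\xi'$, flatten $R_rw^{\otimes3}+L_w\xi'$ to a $d\times d^2$ matrix. Keep its top left singular vector with both signs.
3. **Balance.** For each vector $w^0$ kept at any stage, let $w^{n+1}$ be the projection of $w^0$ onto
$$\{B_t(\cdot,w^n,w^n;v):\|v\|\le2C_1\}.$$
Add $w^{\lceil\log_2d\rceil}$ to the list.

*Output:* the list, together with the zero vector.

### 3.1 Guarantees for the first layer

**Theorem 3.** *Suppose the columns of $\hat M$ are symmetric tensors and $\|\hat M-M\|_F\le\eta$. Algorithm 1 runs in time polynomial in $d$, $1+1/\eta$ and $\log(1/\varepsilon)$. With probability at least $1-\varepsilon$, its list contains an admissible system of error at most $C\eta$.*

*Proof.* The halving stage has $O(\log(1/\varepsilon_0))$ levels and constant branching, which gives the running time. Every output has norm at most one, since the sets in the balancing stage are convex and contain zero.

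We use the following elementary fact. If a matrix is within $\beta\le1/4$ of $aa'^\top$ in operator norm, with $a,a'$ unit vectors, then its top left singular vector is within $2\beta$ of $\pm a$.

**Step 1: local errors.** Put $\Xi=\hat M-M$ and $\Xi'=(I-\Pi)\Xi$. Let $\rho_*=\operatorname{ptr}(\Xi'\Xi'^\top)$, so that $\operatorname{tr}\rho_*\le\eta^2$.

We have $R_t\preceq I$ and $R_t\preceq\hat M\hat M^\top/t^2$. Splitting any $X$ into $\Pi X$ and $(I-\Pi)X$ therefore gives $\|R_t^{1/2}X\|\le\|\Pi X\|+\|\Xi'^\top X\|/t$. Hence
$$\rho_t\preceq(C_0-2)I+2\rho_*/t^2. \tag{6}$$
So the rank of $I-Q_t$ is at most the number of eigenvalues of $\rho_*$ above $t^2$. Summing over powers of two,
$$\sum_tt^2\operatorname{rank}(I-Q_t)\le\tfrac43\eta^2 .$$

The range of $R_t$ consists of symmetric tensors, so its partial trace is the same in each mode. For every unit vector $\nu$, it follows that
$$\|B_t(\nu,\cdot,\cdot\,;\cdot)\|_F^2\le C_0,\qquad\|B_t(\cdot,\nu,\cdot\,;\cdot)\|_F^2\le C_0. \tag{7}$$

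For $\lambda_i\ge\varepsilon_0$, let $t_i$ be the power of two with $t_i\le\lambda_i<2t_i$, and define
$$\beta_i=\frac{\|\Xi v_i\|+(w_i^\top\rho_*w_i)^{1/2}}{\lambda_i}+2\|(I-Q_{t_i})w_i\| .$$
The preceding bounds and (1) give
$$\sum_i\lambda_i^2\beta_i^2\le C\eta^2. \tag{8}$$
Call $i$ *good* if $\lambda_i\ge\varepsilon_0$ and $\beta_i\le\beta_0$. The other units have total $\lambda_i^2$ at most $C\eta^2$.

Fix a good $i$, and put $t=t_i$ and $X=\hat Mv_i/\lambda_i$. Then $\|X-w_i^{\otimes3}\|\le\|\Xi v_i\|/\lambda_i$. Also $X=R_t^{1/2}v_i'$ for a vector $v_i'$ with
$$\|v_i'\|^2=\|X\|^2+t^2X^\top(\hat M\hat M^\top)^+X\le4+C_v^2 .$$
Consequently,
$$\|v_i'\|\le C_1,\qquad\|B_tv_i'-w_i^{\otimes3}\|\le\beta_i. \tag{9}$$

**Step 2: guessing.** Let $Y(\zeta)$ be the contraction of the last two modes of $B_t$ with the Gaussian array $\zeta$.

For a Gaussian series of $d\times d$ matrices $Y_l$ with $\sum Y_lY_l^\top\preceq C_0I$ and $\sum Y_l^\top Y_l\preceq C_0I$, the expected norm is at most $\ell:=\sqrt{2C_0\log(2d)}$ (Tropp, 2015, Theorem 4.1.1). By (7), this applies to $Y(\zeta)$.

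Write $\zeta=\gamma\zeta_*+\zeta^\perp$, where $\zeta_*=w_i\otimes v_i'/\|v_i'\|$ and $\zeta^\perp\perp\zeta_*$. By the inequalities of Jensen and Markov, $\|Y(\zeta^\perp)\|\le2\ell$ with probability at least $1/2$. Independently, $\gamma\ge2C_1\ell/\beta_0$ with probability at least $d^{-C}$.

On both events, (9) shows that $\|v_i'\|Y(\zeta)/\gamma$ is within $2\beta_0$ of $w_iw_i^\top$. We then keep a vector within $4\beta_0\le\theta_0$ of $w_i$. With probability at least $1-\varepsilon$, this happens for every good $i$.

**Step 3: halving.** Suppose $w$ is a unit vector with $\|w-w_i\|\le\theta$, where $5\beta_i\le\theta\le\theta_0$. Since $\|(I-R_r)\hat M\|\le r/2$,
$$\|(I-R_r)w_i^{\otimes3}\|\le\frac{rC_v/2+\|\Xi v_i\|}{\lambda_i}\le\frac\theta{100}+\beta_i .$$
Put $\xi=w_i-w$ and expand $(w+\xi)^{\otimes3}$. This gives
$$\|w_i^{\otimes3}-R_rw^{\otimes3}-L_w\xi\|\le\theta/100+\beta_i+4\theta^2 .$$

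By (6),
$$\|L_{w_i}\|_F^2\le9w_i^\top\rho_rw_i\le9(C_0+2\lambda_i^2\beta_i^2/r^2)\le C .$$
Moreover, $\|L_w-L_{w_i}\|\le6\theta$ and $\|L_w\|\le3$. So for a large enough constant $p$, all singular values of $L_w$ after the first $p$ are at most $1/100$. Some net point $\xi'$ then satisfies $\|L_w(\xi-\xi')\|\le\theta/50$.

The corresponding tensor is within $\theta/4$ of $w_i^{\otimes3}$, so we keep a vector within $\theta/2$ of $w_i$. By induction, some kept vector $w_i^0$ satisfies
$$\|w_i^0-w_i\|\le5\beta_i+\varepsilon_0 .$$

**Step 4: balancing.** Suppose $\|w_i^n-w_i\|\le\theta_*$. Taking $v=v_i'/\langle w_i^n,w_i\rangle^2$ in (9) shows that the set in the balancing stage has a point within $2\beta_i$ of $w_i$. We always project the same vector $w_i^0$, so
$$\|w_i^{n+1}-w_i\|\le2\|w_i^0-w_i\|+2\beta_i\le12\beta_i+2\varepsilon_0\le\theta_*. \tag{10}$$
Thus (10) holds for all $n$.

Let $\Lambda_n=\Lambda\{w_i^n\}$, taken over the good units with one fixed scale $t_i=t$. For a unit vector $\nu$, (1) and (7) give
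$$\sum_i\langle w_i^{n+1},\nu\rangle^2\le4C_1^2\sum_i\|B_t(\nu,w_i^n,w_i^n;\cdot)\|^2\le4C_1^2C_0\,\Lambda\{w_i^n\otimes w_i^n\}^2 .$$
Write $w_i^n\otimes w_i^n=w_i\otimes w_i^n+(w_i^n-w_i)\otimes w_i^n$. Then
$$\Lambda_{n+1}\le2C_1\sqrt{C_0}\,(\|W\|+\theta_*\Lambda_n)\le C+\Lambda_n/2 .$$
Since $\Lambda_0\le\sqrt d$, the final vectors $\hat w_i$ have $\Lambda\le C$ at each scale.

**Step 5: combining scales.** For good $i$, put $\Delta_i=\hat w_i-w_i$. By (8) and (10), $\sum\lambda_i^2\|\Delta_i\|^2\le C\eta^2$. By Step 4, $\Lambda\{\Delta_i:t_i=t\}\le C$ for each $t$. For good $l$, define
$$c_l=\sum_{i:\,t_i>t_l}\frac{t_i}{t_l}\langle\Delta_i,\Delta_l\rangle^2 .$$
Then
$$\sum_l\lambda_l^2c_l\le4\sum_i\sum_{t<t_i}t_it\sum_{l:\,t_l=t}\langle\Delta_i,\Delta_l\rangle^2\le C\sum_it_i^2\|\Delta_i\|^2\le C\eta^2 .$$
Set $\hat w_l=0$ whenever $l$ is not good or $c_l>1$. The resulting system has error at most $C\eta$.

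On the remaining units, consider the matrix $(\langle\Delta_i,\Delta_l\rangle^2)$. Its block for scales $t>t'$ has row sums at most $C$ and column sums at most $t'/t$. So that block has norm at most $C\sqrt{t'/t}$. The diagonal blocks have norm at most $C$. Summing over block diagonals gives $\Lambda\{\Delta_i\otimes\Delta_i\}\le C$.

Finally, $\hat w_i\otimes\hat w_i=w_i\otimes\hat w_i+\Delta_i\otimes w_i+\Delta_i\otimes\Delta_i$. By (1), $\Lambda\{\hat w_i\otimes\hat w_i\}$ is bounded by a constant, which we take as $C_*$. ∎

### 3.2 From the first layer to the deep network

Let $\mathcal P_D$ be the polynomials of degree at most $D$, and let $\operatorname{dist}$ denote distance in $\|\cdot\|_2$. The next lemma shows that local errors add in squares once a cubic polynomial is removed.

**Lemma 3.** *Let $\pi_i$ be the orthogonal projector onto a subspace $V_i$, and let $Z_{il}=\|\pi_i\pi_l\|^2$. If $F_i(x)=\psi_i(\pi_ix)\langle\Delta_i,x\rangle$, with $\psi_i$ of polynomial growth, then*
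$$\operatorname{dist}\Big(\sum_iF_i,\mathcal P_3\Big)^2\le C\|Z\|\sum_i\|F_i\|_2^2 .$$

*Proof.* Put $F=\sum F_i$. Choose $P\in\mathcal P_3$ with $M_n(P)=M_n(F)$ for $n\le3$, which is a triangular linear system. For $n\le3$, the Poincaré inequality gives
$$\mathbb E_z\|\nabla^n(\bar F-\bar P)\|^2\le K\,\mathbb E_z\|\nabla^{n+1}(\bar F-\bar P)\|^2 .$$
By (3), therefore,
$$\|F-P\|_2^2\le C\sum_{n\ge4}\frac1{n!}\,\mathbb E_z\|\nabla^n\bar F(z)\|^2. \tag{11}$$

Fix $z$ and $n\ge4$. The tensor $X_i=\nabla^n\bar F_i(z)$ is a sum of tensors with at most one factor outside $V_i$. It splits orthogonally as $X_i'+X_i''$, where $X_i'$ has its first two modes in $V_i$, and $X_i''$ has its third and fourth modes in $V_i$.

Thus $|\langle X_i',X_l'\rangle|\le Z_{il}\|X_i'\|\|X_l'\|$, and likewise for $X''$. It follows that $\|\sum X_i\|^2\le2\|Z\|\sum\|X_i\|^2$. Substitute this into (11) and apply (3) to each $F_i$. ∎

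**Lemma 4.** *For every $\delta>0$ there is $D$, independent of $d$ and $k$, such that every admissible system satisfies*
$$\operatorname{dist}\big(f(x)-G(\hat Wx),\mathcal P_D\big)\le\delta\operatorname{err}(\hat W).$$

*Proof.* For $\tau\in(0,1]$, put $W_\tau=(1-\tau)\hat W+\tau W$. Let $\tilde w_l$ be its $l$-th row if $\hat w_l\ne0$, and let $\tilde w_l=w_l$ otherwise. In both cases, that row is a nonzero multiple of $\tilde w_l$.

Since $\theta_*\le1/(2K^3)$, the vectors $\tilde w_l$ with $l\in N(i)$ have least singular value at least $1/(2K^2)$. In particular, $(W_\tau x)_{N(i)}$ has a density. So, also in case (R), for almost every $x$,
$$f(x)-G(\hat Wx)=\int_0^1\sum_i\partial_iG(W_\tau x)\,\langle w_i-\hat w_i,x\rangle\,d\tau. \tag{12}$$

Fix $\tau$, and put $V_i=\operatorname{span}\{\tilde w_l:l\in N(i)\}$. Then $\pi_i\preceq C\sum_{l\in N(i)}\tilde w_l\tilde w_l^\top$, and so
$$Z_{ii'}\le C\sum_{l\in N(i)}\sum_{l'\in N(i')}\langle\tilde w_l,\tilde w_{l'}\rangle^2 .$$
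Admissibility and (1) give $\Lambda\{\tilde w_l\otimes\tilde w_l\}\le2\|W\|+C_*$. Each unit lies in at most $s$ neighborhoods. Hence $\|Z\|\le C$.

By Lemma 1, $\partial_iG(W_\tau x)=\lambda_i\varphi_i(\pi_ix)$, where $|\varphi_i|\le C$ and $\varphi_i$ is either $C$-Lipschitz or constant on the cells of at most $C$ hyperplanes. In orthonormal coordinates on $V_i$, such functions form a totally bounded subset of $L^4(e^{-\|v\|/C}dv)$. Polynomials are dense in this space, because the weight has an exponential moment.

By (2), for every $\delta'>0$ there is therefore a uniform degree $D'$ and there are polynomials $P_i$ of that degree with $\|(\varphi_i-P_i)(\pi_ix)\|_4\le\delta'$. Set
$$F_i(x)=\lambda_i(\varphi_i-P_i)(\pi_ix)\,\langle w_i-\hat w_i,x\rangle .$$
Hölder's inequality gives $\|F_i\|_2\le C\delta'\lambda_i\|w_i-\hat w_i\|$.

By Lemma 3, the integrand in (12) is within $C\delta'\operatorname{err}(\hat W)$ of $\mathcal P_D$, where $D=\max\{3,D'+1\}$. Integrate using Minkowski's inequality, and take $\delta'=\delta/C$. ∎

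It remains to represent $G(\hat Wx)$ by known features. Fix a smooth, nonnegative, compactly supported $\chi$ on $\mathbb R^K$ whose integer translates sum to one. For a list $\mathcal L$ and a mesh size $\kappa$, the features are the monomials of degree at most $D$ and the functions
$$\chi\big(\kappa^{-1}(\langle w^1,x\rangle,\dots,\langle w^K,x\rangle)-n\big),\qquad w^1,\dots,w^K\in\mathcal L,\quad n\in\mathbb Z^K,\quad\|n\|_\infty\le\kappa^{-2}.$$

**Algorithm 2: Learning the network**

Start with $\mathcal L=\{0\}$ and $e=C\sqrt d$. Put $\kappa=(\varepsilon/d)^C$. Repeat the following steps, using fresh examples each time.

1. Fit $\hat f$ by least squares on the features, with coefficients in a ball of polynomial radius.
2. If $e\le\varepsilon$, return $\hat f$ and $\mathcal L$.
3. Form $\hat M$ from empirical averages of $\nabla^n\hat f(x)$, for $4\le n\le J$.
4. Replace $\mathcal L$ by the output of Algorithm 1 with $\eta=C_2\delta e$. Replace $e$ by $e/2$.

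*Proof of Theorem 1.* We maintain the invariant that $\mathcal L$ contains an admissible system of error at most $e$. Initially the zero system works. The constant $\delta\le1/3$ is chosen below, and $D$ is then given by Lemma 4.

*Approximation.* Apart from a constant, $G(\hat Wx)$ is a sum of at most $Kk$ functions of at most $K$ projections onto vectors of $\mathcal L$. Each is $C$-Lipschitz and at most $C$ in absolute value at zero.

Use its values on the grid $\kappa\mathbb Z^K$ as coefficients of the bump features. The error is at most $C\kappa$ on the cube of radius $1/(2\kappa)$, and grows at most linearly outside it. Exponential tails bound the total $L^2$ error by $Ck\kappa\le\delta e$. By Lemma 4, some combination of the features is within $2\delta e$ of $f$.

Its bump coefficients are polynomially bounded. Its polynomial part $P$ has $\|P\|_2\le Cd$. The coefficients of $P$ are obtained from the tensors $M_n(P)$ by a triangular system whose entries are moments of $x$ of bounded order. By (3), they too are polynomially bounded.

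*Estimation.* There are polynomially many features, each with polynomially bounded fourth moment. By A.2, their products with $y$ have polynomially bounded variance. Chebyshev's inequality estimates their Gram matrix and their correlations with $y$ to any inverse polynomial accuracy, using polynomially many examples. This controls the squared loss, up to an additive constant, uniformly on the coefficient ball. We obtain
$$\|\hat f-f\|_2\le3\delta e .$$

The derivatives of $\hat f$ through order $J$ also have polynomially bounded second moments. Their empirical averages are symmetric and can be made accurate to $\delta e$. By (3),
$$\|\hat M-M\|_F\le C_2\delta e,$$
where $C_2$ depends on $J$ but not on $\delta$ or $D$.

*Contraction.* Theorem 3 now gives an admissible system of error at most $C_3C_2\delta e$, where $C_3$ is also independent of $\delta$ and $D$. Choose $\delta\le1/(2C_2C_3)$. This restores the invariant with $e/2$.

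There are $O(\log(d/\varepsilon))$ rounds. Each list is computed afresh from $\hat M$, so list sizes do not compound. Give each round an equal share of the failure probability $\varepsilon$. At termination, $\|\hat f-f\|_2\le3\delta e\le\varepsilon$, and the invariant gives the claim about $\mathcal L$. ∎

**Remark (What is learned).** The predictor is a combination of polynomially many explicit features, so the learning is improper. The list contains other vectors besides the first-layer directions, and we do not identify the higher weights. The exponent comes partly from compactness arguments and is not explicit.

## 4 Conclusion

Constant-depth networks with a well-conditioned first layer and sparse higher layers can be learned in polynomial time from a single noisy output, without knowing the input law. In the sigmoid case, this holds for all bounded higher weights.

Several questions remain. For ReLU networks with arbitrary real intermediate weights, an interaction can concentrate on a very thin cell, and Lemma 1 fails. Dense higher layers would need a substitute for Theorem 2(a) and for the local features. We also do not know whether the Gaussian component of the input can be removed, or whether the learner can be made proper.
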